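# Where residual projection stops: an exact stalling law for median regression in vertically partitioned Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual projection fits a quantile regression to data whose features are split across $M$ machines by exchanging only residuals. Its implementation PIQR (Fan, Li and Lin 2023) was stated to converge to the centralized estimator whenever the design is well conditioned. We show that it can instead stop almost where it starts, and we determine the stopping point. We consider median regression with $n$ observations, $p$ independent standard normal covariates, normal errors, zero intercept and a signal spread evenly over the machines. We assume $n/p\to\infty$, $(n/p)\log n=M^{o(1)}$ and $p\ge M^2$. Started at zero with equal weights, PIQR converges with probability tending to one. To first order, its limit is the true coefficient vector multiplied by the vanishing factor $\sqrt2\,R^2\sqrt{1-R^2}\,(n/p)^2/\sqrt M$, where $R^2\in(0,1)$ is the fixed coefficient of determination. The centralized estimator is consistent on the same data. Other fixed weights of size $O(1/M)$ change the distance travelled only by a constant factor, and no exact local solver or stopping rule removes the failure.

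**Keywords** Block coordinate descent · Inconsistency · Quantile regression · Residual projection · Vertically distributed data

## 1 Introduction

When different organizations record different features of the same subjects, the design matrix is stored by columns and often cannot be pooled. Quantile regression (QR; Koenker and Bassett 1978) is awkward to compute in this setting, because its loss is neither smooth nor separable across machines.

Fan et al. (2023) proposed PIQR for this task, adapting the residual projection method of Miao et al. (2020). Each machine regresses a share of the current residual on its own features, and a central machine adds up what remains. Their Theorem 1 states that the loss never increases, and that every cluster point is optimal if the eigenvalues of $X^{\mathrm T}X/n$ are bounded away from zero and infinity. Their simulations show errors that grow with the number of machines. They suggest the weights and the local solver as directions for improvement.

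This paper establishes a limit on such improvements. The descent property is correct, but the optimality statement is false. On independent Gaussian data with many machines, the algorithm recovers a vanishing fraction of the signal from its standard starting point, however long it runs.

### 1.1 Related works

It has been known since Warga (1963) that a nonsmooth convex function can have coordinatewise minima that are not minima. Tseng (2001) excludes such points through a regularity condition. Li and Arce (2004) and Wu and Lange (2008) discuss the resulting failures in absolute-loss regression. More recently, Kim and Basu (2025) observed stalling in penalized QR and left the convergence analysis open. Naik and Kundu (2026) proved convergence of coordinate descent for median regression under Tseng's condition, noting that it has not been established for their experimental designs. Convergent feature-splitting methods are available if dual variables are also exchanged; see Wu et al. (2026) and, for the ADMM formulation, Yu and Lin (2017).

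The existence of bad fixed points does not tell us whether an algorithm reaches one from an ordinary starting point on random data. To our knowledge, no earlier result locates the nonoptimal limit of a block method for QR on such data.

Several of our tools are borrowed. The Gaussian conditioning argument, and the reaction term it produces, are familiar from message passing (Bolthausen 2014; Bayati and Montanari 2011). We linearize the local fits in the manner of Bahadur (1966). Our potential functions combine the smoothed check loss (Fernandes et al. 2021) with a concomitant scale (Huber 1981).

### 1.2 Contribution

The following results concern median regression from the zero start, under the Gaussian model and growth conditions of Sect. 3.

- We determine the limit of PIQR to first order, including the constant, and the number of observations that it interpolates.
- We deduce that PIQR is inconsistent at every stopping time, although the centralized estimator is consistent and the condition number of the design tends to one.
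- Both results hold for all fixed weights of size $O(1/M)$ and all exact local solvers.

### 1.3 Organization

Section 2 recalls the algorithm. Section 3 states the results and explains the mechanism, and Sect. 4 discusses their scope. All proofs are in the Supplementary Information that follows Sect. 4.

## 2 The PIQR framework for distributed median regression

Let $X\in\mathbb R^{n\times p}$ have rows $x_i$, and let $x_{im}$ be the part of $x_i$ held by machine $m$. The first machine also fits the intercept. We therefore put $X^*=[\mathbf 1,X]$, $x^*_{i1}=(1,x_{i1})$ and $x^*_{im}=x_{im}$ for $m\ge2$. The centralized estimator $\hat\beta$ minimizes $F(\beta)=\|y-X^*\beta\|_1$, which is twice the check loss at level $1/2$.

PIQR uses positive weights $w_1,\dots,w_M$ with sum one. Given the residual $r^k=y-X^*\beta^k$, machine $m$ fits $w_mr^k$ and adds the fitted coefficients to $\beta^k_m$. Since the loss is positively homogeneous, the iteration is

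$$
\beta^{k+1}_m=\beta^k_m+w_md_m,\qquad d_m\in\arg\min_d\sum_{i=1}^n|r^k_i-x_{im}^{*\mathrm T}d|. \tag{1}
$$

We call $d_m$ a *local fit*, and allow ties to be resolved arbitrarily. We take $\beta^0=0$, as in the simulations of Fan et al. (2023), and study the whole infinite sequence.

## 3 The stalling theory of PIQR

All limits are taken as $n\to\infty$, and $\|\cdot\|$ is the Euclidean or operator norm.

**Assumption 1** The observations are independent, with $y_i=x_i^{\mathrm T}b+\epsilon_i$. Here $x_i\sim N(0,I_p)$ and $\epsilon_i\sim N(0,1-R^2)$ are independent, and $\|b\|=R\in(0,1)$ is fixed. Each machine holds $p/M$ covariates, and uniformly in $m$,

$$\|b_m\|=RM^{-1/2}\{1+O(M^{-1/2}\log n)\}.$$

**Assumption 2** The ratio $\alpha=n/p$ tends to infinity, $\alpha\log n=M^{o(1)}$ and $p\ge M^2$. The weights are deterministic, do not depend on $k$, and satisfy $\max_mw_m=O(1/M)$.

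For example, one may take $p=M^2$ and $n=\lceil p\log p\rceil$. The condition on $b$ holds with probability tending to one if its direction is uniformly random. Unit variance of $y_i$ is only a normalization. Define

$$
\omega=\|w\|,\qquad \varrho=\frac1{\omega\sqrt M},\qquad 
\ell_*=\frac{\sqrt2\,R^3\sqrt{1-\varrho^2R^2}}{\varrho^2}\cdot\frac{(n/p)^2}{\sqrt M}. \tag{2}
$$

The number $\varrho\le1$ is bounded away from zero and equals one for equal weights. Thus $\ell_*\to0$. Let $\bar u$ be the unit vector in the direction $(0,w_1b_1,\dots,w_Mb_M)$.

**Theorem 1** *Under Assumptions 1 and 2, the following statements hold with probability tending to one, simultaneously for all choices of local fits.*

1. *The sequence $\beta^k$ converges, and $\sum_{k\ge0}\|\beta^{k+1}-\beta^k\|=(1+o(1))\ell_*$.*
2. *Its limit satisfies $\|\beta^\infty-\ell_*\bar u\|=o(\ell_*)$.*
3. *No single machine can lower $F$ from $\beta^\infty$, and the number of zero residuals there is $(\sqrt2+o(1))Rn/\sqrt M$.*

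***Proof*** See Sects. S1–S5. □

Write $\beta^\circ=(0,b)$ for the true coefficient vector. With equal weights, the theorem gives

$$
\beta^\infty=\sqrt2\,R^2\sqrt{1-R^2}\;\frac{(n/p)^2}{\sqrt M}\,\{\beta^\circ+o(1)\},
$$

where the remainder is measured in Euclidean norm.

**Corollary 1** *Under Assumptions 1 and 2, in probability, $\|X^{\mathrm T}X/n-I\|\to0$ and $\|\hat\beta-\beta^\circ\|\to0$, whereas*

$$
\inf_k\frac{\|\beta^k-\beta^\circ\|}{\|\beta^\circ\|}\to1,\qquad 
\inf_k\frac{F(\beta^k)}{F(\hat\beta)}\to\frac1{\sqrt{1-R^2}}.
$$

***Proof*** See Sect. S5. □

Since $R$ can be close to one, the eigenvalue condition of Fan et al. (2023) does not even guarantee a constant-factor approximation of the optimal loss.

We now describe the mechanism informally. Let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and put $\psi=2\Phi-1$. Most local fits have nearly the same length $s$, determined by

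$$\sum_i2\varphi(r_i/s)=K,$$

where $K$ is the norm of one block of the initial gradient. Measure time by the distance $\ell$ travelled. The residuals then approximately obey

$$dr_i/d\ell=-h_i-\kappa\psi(r_i/s).$$

Here $h_i$ is a fixed Gaussian velocity. The second term, with $\kappa$ of order $p/n$, is the effect of observation $i$ on its own fitted value.

A residual with $|h_i|<\kappa$ cannot pass through a neighborhood of zero. Such residuals accumulate at a constant rate and settle into the profile $N(0,s^2)$. Each contributes $E\,2\varphi(G)=1/\sqrt\pi$ on average to the equation for $s$. Hence $s$ is forced to zero when $\sqrt\pi K$ of them have accumulated, which happens at $\ell_*$. The main difficulty is to justify this description for infinitely many iterations, while $s$ falls below every fixed error bound.

## 4 Conclusion and discussion

Under Assumptions 1 and 2, more rounds, a different exact solver and a bounded fixed reweighting all fail to make PIQR consistent. Its own updates collect residuals at zero until no machine can move. The number needed is only $o(p)$.

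The result is asymptotic, and $\ell_*$ is small only when $M$ is much larger than $(n/p)^4$. It therefore does not describe the simulations of Fan et al. (2023), where $M\le100$ and $n/p\ge10$, and we report no simulations of our own. We have not determined the smallest $M$ at which inconsistency begins. Other quantile levels, correlated covariates and adaptive weights are also outside the theorem.

## Supplementary Information

### S1 Notation and Gaussian estimates

We write $\tilde O(a)$ for a quantity whose norm is at most $a(\alpha\log n)^C$ for a constant $C$. Thus $\tilde O(M^{-c})$ is smaller than every fixed power of $1/\alpha$ when $c>0$. Estimates are uniform in all indices, and "w.h.p." means with probability tending to one. We use the standard Hoeffding, Bernstein, Gaussian matrix and Vapnik–Chervonenkis inequalities (Boucheron et al. 2013; Vershynin 2018).

Put $q=p/M$ and

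$$
K=\Big(\frac{2R^2n^2}{\pi M}+nq\Big)^{1/2},\quad \kappa=\frac q{K\omega},\quad \lambda=\frac K{2n\varphi(0)},\quad N=\lceil K\alpha^2\log^2n\rceil .
$$

Then $K\sim\sqrt{2/\pi}\,Rn/\sqrt M$, $\kappa\sim\varrho\sqrt{\pi/2}/(R\alpha)$ and $\ell_*\asymp\alpha^2\lambda$. Each of $M$, $q$ and $\sqrt n$ is $O(KM^{-1/2})$.

For $v\in\mathbb R^n$, let $\|v\|_{(N)}$ be the largest Euclidean norm of $N$ of its coordinates. Set

$$e_i=\operatorname{sgn}y_i,\qquad g=X^{\mathrm T}e,\qquad u_m=g_m/\|g_m\|,\qquad u=(w_mu_m/\omega)_{m\le M}.$$

**Lemma 1** *The data can be coupled with a standard Gaussian matrix $W$, independent of $(y,g)$, so that w.h.p. $\|(0,u)-\bar u\|=o(1)$ and*

$$
\|g_m\|=K\{1+\tilde O(M^{-1/2})\},\quad x_{im}=W_{im}+\tilde O(M^{-1/2}),\quad x_i^{\mathrm T}u=h_i+\kappa e_i+\tilde O(M^{-1/2}).
$$

*Here $h=\gamma y+\sqrt{1-\gamma^2}\,\zeta$, $\gamma=b^{\mathrm T}u=\varrho R+o(1)$, and $\zeta=Wu'$ for a unit vector $u'$ determined by $g$, with $\|u'_m\|=O(M^{-1/2})$.*

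***Proof*** Given $y$, the rows of $X$ are independent $N(y_ib,I-bb^{\mathrm T})$ vectors, and $g$ is independent of $(I-ee^{\mathrm T}/n)X$. We may therefore take

$$X=X'+e(g-g')^{\mathrm T}/n,\qquad X'=yb^{\mathrm T}+W(I-bb^{\mathrm T})^{1/2},\qquad g'=X'^{\mathrm T}e .$$

Write $g_m=\|y\|_1b_m+\sqrt n\,G_m$ and $g'_m=\|y\|_1b_m+\sqrt n\,G'_m$. Given $y$, the vectors $G_m,G_m'$ are independent $N(0,I-b_mb_m^{\mathrm T})$. W.h.p.,

$$\|y\|_1=\sqrt{2/\pi}\,n+\tilde O(\sqrt n),\qquad \|G_m\|^2,\ \|G'_m\|^2=q+\tilde O(\sqrt q),$$

$$G_m^{\mathrm T}G'_m=\tilde O(\sqrt q),\qquad b_m^{\mathrm T}G_m,\ b_m^{\mathrm T}G'_m=\tilde O(M^{-1/2}).$$

These give the claims about $g_m$, $u$ and $\gamma$. Since $(I-bb^{\mathrm T})^{1/2}=I-cbb^{\mathrm T}$ with $0\le c\le1$, they also give the claim about $x_{im}$. Finally, $(g_m-g'_m)^{\mathrm T}g_m/n=q+\tilde O(\sqrt q)$, so $(g-g')^{\mathrm T}u/n=\kappa+\tilde O(M^{-1/2})$. Take $u'=(I-bb^{\mathrm T})^{1/2}u/\sqrt{1-\gamma^2}$. □

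A union bound shows that w.h.p. every submatrix $(W_{im})_{i\in B}$ has norm $\tilde O(\sqrt{|B|+q})$. Hence, for all $B$, all $m$ and all $|c_i|\le2$,

$$
\sum_{i\in B}c_iW_{im}=\tilde O(|B|+q),\qquad \sum_{i\in B}c_ix^*_{im}=\tilde O(|B|+q). \tag{3}
$$

The function $a\mapsto E|\sqrt a+cG|$ is concave: for $c>0$ its derivative is $\psi(\sqrt a/c)/(2\sqrt a)$, which decreases. Applying Jensen's inequality to $a_0^2$ times an independent $\chi_1^2$ variable gives

$$E|a_0+cG|\ge\sqrt{2/\pi}\,(a_0^2+c^2)^{1/2}. \tag{4}$$

A *region* is a set $B=\{i:(y_i,h_i)\in P\}$, where $P$ is a Boolean combination of at most 100 half-planes. Let $\mu$ be the centered bivariate normal law with unit variances and correlation $\gamma$.

**Lemma 2** *W.h.p., $\max_i|h_i|=O(\sqrt{\log n})$ and every region has size $n\mu(P)+\tilde O(KM^{-1/2})$. Moreover, for every region with $|B|\le N$, every $m$ and every unit vector $\theta$,*

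$$
\Big\|\sum_Bx_{im}\Big\|=o(K),\quad \sum_B|x_{im}^{*\mathrm T}\theta|\ge\sqrt{2/\pi}\,|B|-o(K),\quad \sum_B(x_{im}^{*\mathrm T}\theta)^2\le|B|+o(K).
$$

***Proof*** The pairs $(y_i,\zeta_i)$ are independent standard normal vectors. The first sentence follows from Gaussian tails and the Vapnik–Chervonenkis inequality.

Let $\zeta'$ be an independent copy of $\zeta$. Then $W''=W+(\zeta'-\zeta)u'^{\mathrm T}$ is standard Gaussian and independent of $(y,g,\zeta)$, and $x_{im}=W''_{im}+\tilde O(M^{-1/2})$. Given $(y,g,\zeta)$, there are $n^{O(1)}$ regions. Bernstein's inequality and a net of $\theta$ show that the three sums, computed with $W''$, are within $\tilde O(\sqrt{Nq})=o(K)$ of their means. Use (4) for the second mean. Replacing $W''$ by $X$ costs $\tilde O(NM^{-1/2})=o(K)$. □

### S2 One iteration

Call $r\in\mathbb R^n$ *regular at scale* $s>0$ if $t=r/s$ satisfies the following conditions.

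- **(R1)** $\sum_i2\varphi(t_i)=K$ and $\sum_it_i^2\varphi(t_i)\ge K/\log n$.
- **(R2)** $e_it_i\ge\log n$ for all but at most $N$ indices.
- **(R3)** Every local fit to $r$ has norm at most $s(\alpha\log n)^3$.

**Lemma 3** *W.h.p., for all such $r,s$ and all local fits, iteration (1) changes the coefficients by $s\omega\{(0,u)+o(1)\}$ and produces the residual*

$$
r^+=r-s\omega\{h+\kappa\psi(t)+\mathcal E\},\qquad \|\mathcal E\|_{(N)}\le\sqrt K\,M^{-0.04}. \tag{5}
$$

***Proof*** Condition on $(y,g)$.

*Step 1: discretization.* Clip $t$ to $[-\log n,\log n]$ and round it to a grid of mesh about $M^{-1/2}$ containing the endpoints. By (R2), the result $\tilde t$ lies in a set $\mathcal T$ of size $\exp\{\tilde O(K)\}$ that does not depend on $W$.

Fix $\tilde t$, and let $A=\{i:\tilde t_i\ne e_i\log n\}$, so that $|A|\le N$. Put $S(a)=\sum_A2\varphi(\tilde t_i/a)$. By (R1), $S(1)=K+\tilde O(KM^{-1/2})$ and $S'(1)\ge K/\log n$. Also $S',S''=\tilde O(K)$ on $[1/2,2]$.

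For $v$ with $\delta=\|v-u_m\|\le1/2$, define

$$
\Psi_m(v)=\sum_{i\in A}\{e_i-\operatorname{sgn}(\tilde t_i-W_{im}^{\mathrm T}v)\}W_{im}.
$$

Its mean is $S(\|v\|)v/\|v\|$. Let $\Psi_m^c$ be its centered version, and put $x=KM^{-0.4}$. Call block $m$ *good* if the following hold for every $v$ in a fixed $1/n$-net of this ball:

- (i) $\Psi^c_m(u_m)=\tilde O(\sqrt{Kx})$;
- (ii) $\Psi^c_m(v)-\Psi^c_m(u_m)=\tilde O(\sqrt{K\delta x}+x)$;
- (iii) only $\tilde O(x)$ indices $i\le n$ have $|\tilde t_i-W_{im}^{\mathrm T}v|\le M^{-0.4}$ or $|W_{im}^{\mathrm T}v|\ge\frac12\log n$.

With suitable constants, a block is bad with probability at most $e^{-x}$. Indeed, the summands in (i) are sub-Gaussian. In (ii), a sign changes with probability $O(\delta\log n)+n^{-2}$. The $j$th absolute moment of an uncentered summand in a fixed direction is thus at most $j!(C\log n)^j(\delta\log n+1/n)$. The count in (iii) has mean $\tilde O(x)$. Bernstein's inequality applies in each case, and the nets of points and directions have size $\exp\{\tilde O(q)\}=e^{o(x)}$.

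The blocks of $W$ are independent, so at least $j$ are bad with probability at most $2^Me^{-jx}$. Hence w.h.p., for every $\tilde t\in\mathcal T$, only $\tilde O(M^{0.4})$ blocks are bad.

*Step 2: the local fits.* Let $m\ge2$ be good. Every subgradient of $v\mapsto\sum_i|t_i-x_{im}^{\mathrm T}v|$ has the form $\sum_i(e_i-\sigma_i)x_{im}-g_m$. Here $\sigma_i$ is the sign of $t_i-x_{im}^{\mathrm T}v$, or lies in $[-1,1]$ if that number is zero.

Let $v'$ be the net point nearest to $v$. Outside the set in (iii) for $v'$, we have $\sigma_i=\operatorname{sgn}(\tilde t_i-W_{im}^{\mathrm T}v')$, which equals $e_i$ if $i\notin A$. By Lemma 1 and (3), the subgradient is $\Psi_m(v')-g_m+\tilde O(x)$. By (ii) and Taylor's formula, it equals

$$
\Psi_m(u_m)-g_m+J_m(v-u_m)+\tilde O\{K(M^{-0.2}\delta^{1/2}+\delta^2+M^{-0.4})\}, \tag{6}
$$

where $J_m=S'(1)u_mu_m^{\mathrm T}+KP_m$ and $P_m=I-u_mu_m^{\mathrm T}$.

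By (i), $\Psi_m(u_m)-g_m=\tilde O(KM^{-0.2})$. Thus (6) has positive inner product with $v-u_m$ on a suitable sphere of radius $\tilde O(M^{-0.2})$. By convexity, $d_m/s$ lies inside that sphere. Setting (6) to zero at $d_m/s$ and applying $P_m$ gives

$$
d_m/s=(1+\chi_m)u_m-K^{-1}P_m\Psi_m(u_m)+\eta_m, \tag{7}
$$

with $\chi_m=\tilde O(M^{-0.2})$ and $\eta_m=\tilde O(M^{-0.3})$. For bad blocks, and for the slopes of block 1, define $\eta_m$ by (7) with $\chi_m=0$. Then $\eta_m=\tilde O(1)$ by (R3) and (3).

*Step 3: aggregation.* The slope increment divided by $s\omega$ is $u+U-Y+\eta'$, where

$$U_m=\frac{w_m}\omega\chi_mu_m,\qquad Y_m=\frac{w_m}{\omega K}P_m\Psi_m(u_m),\qquad \eta'_m=\frac{w_m}{\omega}\eta_m.$$

Since $w_m/\omega=O(M^{-1/2})$, we have $U,Y=\tilde O(M^{-0.2})$ and $\eta'=\tilde O(M^{-0.3})$. The normalized intercept increment is $\tilde O(M^{-1/2})$. This proves the first claim.

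As $\|X\|=O(\sqrt n)$, we have $\|X\eta'\|=\tilde O(\sqrt KM^{-0.05})$. The entries of $(X-W)(U-Y)$ are $\tilde O(M^{-0.2})$. The matrix $\xi=(W_{im}^{\mathrm T}u_m)_{i,m}$ is standard Gaussian, so w.h.p. each of its $N$-row submatrices has norm $\tilde O(\sqrt K)$. Hence $\|WU\|_{(N)}=\tilde O(\sqrt KM^{-0.2})$.

It remains to treat $WY$. Condition also on $\xi$. Put $c_{im}=e_i-\operatorname{sgn}(\tilde t_i-\xi_{im})$ for $i\in A$, and $c_{im}=0$ otherwise. For a unit vector $\theta\in\mathbb R^n$,

$$
\theta^{\mathrm T}WY=\sum_m\frac{w_m}{\omega K}\Big(\sum_i\theta_iP_mW_{im}\Big)^{\mathrm T}\Big(\sum_ic_{im}P_mW_{im}\Big).
$$

This is a sum of $p-M$ independent products of jointly Gaussian variables, each with subexponential norm $\tilde O((MK)^{-1/2})$. Its mean is $\kappa(1-1/q)\sum_i\theta_i\sum_mw_mc_{im}$. Apply Bernstein's inequality, with a union bound over $\mathcal T$ and nets of the unit vectors supported on $N$ indices. The deviation is uniformly $\tilde O(\sqrt q)=\tilde O(\sqrt KM^{-1/4})$.

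Hoeffding's inequality, applied for each $i$ and each grid value, gives $\sum_mw_mc_{im}=e_i-\psi(t_i)+\tilde O(M^{-1/2})$. Therefore $WY$ equals $\kappa\{e-\psi(t)\}$ up to an admissible error. The formula for $Xu$ in Lemma 1 now gives (5). □

The rest of the proof of Theorem 1 is deterministic, on the intersection of the events above.

### S3 The motion of the residuals

Say that the run is *regular up to* $k$ if $r^0,\dots,r^{k-1}$ are regular at scales $s_0,\dots,s_{k-1}\le2\lambda$, and $\ell_k=\omega\sum_{j<k}s_j\le2\ell_*$. We call $\ell_k$ the time. Define *particles* by

$$\bar r^0=y,\qquad \bar r^{j+1}=\bar r^j-s_j\omega\{h+\kappa\psi(\bar r^j/s_j)\}.$$

Each coordinate of this update is nondecreasing and 1-Lipschitz, because $\omega\kappa\to0$. Summing the errors in (5) gives

$$\|r^k-\bar r^k\|_{(N)}\le\lambda\sqrt K\,M^{-0.03}. \tag{8}$$

Thus $|r_i^k-\bar r_i^k|\le\lambda M^{-0.01}$ except at no more than $KM^{-0.02}$ indices, which we call *stray*.

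Call $i$ *sticky* if $|h_i|\le(1-\alpha^{-1/4})\kappa$, and then define $z_i$ by $h_i=-\kappa\psi(z_i)$. Note that $|z_i|\le\sqrt{\log\alpha}$. Put

$$Z(\ell)=\{i\text{ sticky}:|y_i|\le\ell(\kappa+e_ih_i)\}.$$

For fixed $h_i$, this restricts $y_i$ to an interval of length $2\kappa\ell$. The density of $\mu$ there is $(1+o(1))/(2\pi\sqrt{1-\varrho^2R^2})$. So $h_i/\kappa$ is asymptotically uniform on $[-1,1]$, and $z_i$ is asymptotically standard normal. By (2),

$$\frac{4n\kappa^2\ell_*}{2\pi\sqrt{1-\varrho^2R^2}}\sim\sqrt\pi K .$$

Lemma 2 therefore gives, uniformly for $0\le\ell\le3\ell_*$,

$$
\sum_{i\in Z(\ell)}f(z_i)=\sqrt\pi K\frac{\ell}{\ell_*}Ef(G)+o(K). \tag{9}
$$

Here $f$ is any fixed interval indicator or continuous function of polynomial growth. In particular, $\sum_{Z(\ell)}2\varphi(z_i)=K\ell/\ell_*+o(K)$.

**Lemma 4** *Suppose that the run is regular up to $k$.*

*(a) If $i\in Z(\ell_k-\alpha^{-1/2}\ell_*)$, then $|\bar r^k_i|\le2\lambda(|z_i|+1)$.*

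*(b) Uniformly for $0<s\le2\lambda$, we have $\sum_{i\notin Z(\ell_k)}2\varphi(r^k_i/s)=Ks/\lambda+o(K)$, and at least $Ks/\lambda-o(K)$ indices satisfy $s\le|r_i^k|\le2s$.*

*(c) For every $m$, $\|\sum_{i\notin Z(\ell_k)}\operatorname{sgn}(r_i^k)x^*_{im}\|\le K+o(K)$.*

***Proof*** Let $L=\log\alpha$ and $I=[-L\lambda,L\lambda]$. Define the free path $f_i(\ell)=y_i-\ell(h_i+\kappa e_i)$. A particle moves by $o(\lambda)$ in one step, so it cannot jump over $I$. Outside $I$, $\psi(\bar r_i^j/s_j)$ is within $\alpha^{-10}$ of $\operatorname{sgn}\bar r_i^j$. Until its first entry into $I$, a particle thus stays within $\lambda/\alpha$ of its free path.

For (a), the particle has entered $I$ by time $\ell_k-\alpha^{-1/2}\ell_*$, up to one step. While its absolute value exceeds $2\lambda(|z_i|+1)$, it approaches zero at speed at least

$$\kappa\{\psi(|z_i|+1)-\psi(|z_i|)\}\ge\kappa\alpha^{-1/4}/2 .$$

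It reaches the stated interval after further time $O(L\lambda\alpha^{5/4})=o(\alpha^{-1/2}\ell_*)$. The update is monotone and moves both endpoints inward, so the particle stays there.

Next consider $i\notin Z(\ell_k)$ with $|h_i|<(1+\alpha^{-1/4})\kappa$. Suppose that $i$ is sticky and outside $Z(\ell_k+\alpha^{-1/2}\ell_*)$, or is not sticky and has $|y_i|>7\kappa\ell_*$. Then $e_if_i(\ell)\ge3L\lambda$ for all $\ell\le\ell_k$, so the particle is outside $I$ and has sign $e_i$. The other such indices form a region of size $o(K)$.

Call $i$ *passing* if $|h_i|\ge(1+\alpha^{-1/4})\kappa$. Its particle and its free path move in the same direction at speed at least $|h_i|-\kappa$, and their velocities differ by at most $2\kappa$. Both have left $I$ permanently within time $3L\lambda/(|h_i|-\kappa)$ of the particle's entry. Write $f_i=f_i(\ell_k)$. Then either $\bar r_i^k$ and $f_i$ lie outside $I$ on the same side, or

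$$|\bar r^k_i-f_i|\le\frac{6\kappa L\lambda}{|h_i|-\kappa}+\frac\lambda\alpha .$$

This bound is always $O(L\alpha^{1/4}\lambda)$, and it is $O(L\alpha^{-1/2}\lambda)$ if $|h_i|>\alpha^{-1/2}$.

Under $\mu$, the pair $(f_i,h_i)$ has bounded density. Also $f_i$ has density $\varphi(0)+o(1)$ on $I$. Indeed, $\ell_k\to0$, and each value of $f_i$ has exactly one preimage $y_i$ unless $h_i$ lies in an interval of length $2\kappa$, where it has two. Hence, for any constant $C$, the regions

$$\{|h_i|\le\alpha^{-1/2},\ |f_i|\le CL\alpha^{1/4}\lambda\},\qquad\{|f_i|\le CL\alpha^{-1/2}\lambda\}$$

have size $o(K)$. Lemma 2 and (8) now give, uniformly for $0\le a\le L\lambda/2$,

$$\#\{i\notin Z(\ell_k):|r^k_i|\le a\}=(1+o(1))Ka/\lambda+o(K).$$

Since $|\bar r^k_i-y_i|\le2\ell_*(|h_i|+\kappa)$, only $O(K(\alpha^2+j))$ indices have $|r_i^k|\le j\lambda$. Indices with $|r_i^k|>L\lambda/2$ therefore contribute $o(K)$ to the sum in (b). Integration by parts in the counting formula proves (b).

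For (c), let $e'_i$ equal $\operatorname{sgn}f_i$ for passing indices, zero on $Z(\ell_k)$, and $e_i$ otherwise. Outside $Z(\ell_k)$ we have shown that $\operatorname{sgn}r_i^k=e'_i$, except at stray indices and in regions of size $o(K)$. These exceptions contribute $o(K)$, by (3), Lemma 2 and the Cauchy–Schwarz inequality.

The difference $e'-e$ is a bounded linear combination of indicators of regions of size $O(K\alpha^2)$. Thus $\sum_ie'_ix_{im}=g_m+o(K)$. Finally, $e_i'$ is an odd function of $(y_i,h_i)$, so the intercept component $\sum_ie_i'$ is $o(K)$ by Lemma 2. □

Let $\Lambda(t)=E|t-G|=t\psi(t)+2\varphi(t)$. It is convex, with $\Lambda'=\psi$. Its Bregman divergence $D(t,z)=\Lambda(t)-\Lambda(z)-\psi(z)(t-z)$ is nonnegative. Direct substitution gives, for all $a,a'$,

$$
(at-a'z)\{\psi(t)-\psi(z)\}=aD(t,z)+a'D(z,t)+(a-a')\{2\varphi(z)-2\varphi(t)\}. \tag{10}
$$

**Lemma 5** *Suppose that the run is regular up to $k$. Put $Z_k=Z(\ell_k-2\alpha^{-1/2}\ell_*)$ and $\bar s=\lambda(1-\ell_k/\ell_*)_+$. Then*

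$$\sum_{i\in Z_k}(r^k_i-\bar sz_i)^2=o(K\lambda^2).$$

***Proof*** We may assume that $Z_k$ is nonempty. Call the steps $j<k$ with $\ell_j\ge\ell_k-\alpha^{-1/2}\ell_*$ the *window* of $k$. Throughout the window, Lemma 4(a) applies on $Z_k$, and $|Z(\ell_j)\setminus Z_k|=o(K)$. With $t=r^j/s_j$, condition (R1), Lemma 4(b) and (9) give

$$\sum_{Z_k}\{2\varphi(z_i)-2\varphi(t_i)\}=K(\ell_k/\ell_*-1+s_j/\lambda)+o(K). \tag{11}$$

Let $V_j=\sum_{Z_k}(r_i^j-\bar sz_i)^2$. By Lemma 4(a), (8) and (9), $V_j=O(K\lambda^2)$. By (5), (10) and (11),

$$V_{j+1}-V_j\le-2s_j\omega\kappa\{Q_j-o(K\lambda)\},\qquad Q_j=s_j\sum_{Z_k}D(t_i,z_i)+\frac K\lambda(s_j-\bar s)^2 .$$

We claim that $Q_j=o(K\lambda)$ implies $V_j=o(K\lambda^2)$, along any subsequence. First, it implies $s_j-\bar s=o(\lambda)$. For $z$ in a bounded interval, $D(t,z)\ge c\min(|t-z|,|t-z|^2)$. Since $s_j\le2\lambda$, it follows that $r^j_i-s_jz_i=o(\lambda)$ outside $o(K)$ indices. The remaining indices contribute $o(K\lambda^2)$, by Lemma 4(a), (8) and $\sum_{Z_k}z_i^4=O(K)$. This proves the claim.

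So for each fixed $\eta>0$ there is $c>0$ such that, for large $n$, $V_j$ decreases at rate at least $c\kappa K\lambda$ whenever $V_j\ge\eta K\lambda^2$. The window has length of order $\alpha^{1/2}\lambda/\kappa$, and one step changes $V_j$ by $o(K\lambda^2)$. Thus $V_j$ falls below $\eta K\lambda^2$ in the window and then stays below $2\eta K\lambda^2$. □

### S4 Persistence of regularity

Let $d_m$ be a local fit to $r$, and let $B$ be any index set. Compare the loss at $d_m$ with the loss at zero. Use $|r_i-a|-|r_i|\ge|a|-2|r_i|$ on $B$, and $|r_i-a|-|r_i|\ge-a\operatorname{sgn}r_i$ elsewhere. This gives

$$
\|d_m\|\Big(\min_{\|\theta\|=1}\sum_B|x_{im}^{*\mathrm T}\theta|-\Big\|\sum_{i\notin B}\operatorname{sgn}(r_i)x^*_{im}\Big\|\Big)\le2\sum_B|r_i|. \tag{12}
$$

From now on, $\delta_0$ is a small absolute constant, $\varepsilon>0$ is fixed and sufficiently small in terms of $\delta_0$, and $n$ is large in terms of $\varepsilon$.

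**Lemma 6** *Suppose that the run is regular up to $k$. Then $r^k$ satisfies (R2) at every scale $s\le2\lambda$. If $\ell_k\le(1-\varepsilon)\ell_*$, it is regular at a scale in $[\varepsilon\lambda/2,2\lambda]$.*

***Proof*** The region $B=\{|y_i|\le\ell_*\log n\}$ has size of order $K\alpha^2\log n$. Every particle has moved by $O(\ell_*\sqrt{\log n})$. So each non-stray $i\notin B$ has $e_ir^k_i\ge2\lambda\log n$, which proves (R2).

Now let $\ell_k\le(1-\varepsilon)\ell_*$, so that $\bar s\ge\varepsilon\lambda$. The continuous function $s\mapsto\sum_i2\varphi(r_i^k/s)$ exceeds $K$ at $2\lambda$, by Lemma 4(b). At $\bar s/2$, Lemmas 4(b) and 5 bound it by

$$K\ell_k/\ell_*+K\bar s/(2\lambda)+o(K)\le K(1-\varepsilon/2)+o(K).$$

It therefore equals $K$ at an intermediate scale. The count in Lemma 4(b) gives the rest of (R1).

Apply (12) with the above $B$. By Lemma 2 and (3), the bracket is at least $\sqrt{2/\pi}\,|B|-O(K)$. By (8), the right side is $O(|B|\ell_*\log n)$. Hence $\|d_m\|=O(\lambda\alpha^2\log n)$, which gives (R3). □

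For smaller scales we need a condition that is invariant under rescaling. Put $Z=Z((1-2\varepsilon)\ell_*)$ and

$$
T(r)=\min_{a\ge0,\ Z'}\ \frac1{|Z|}\sum_{i\in Z'}(ar_i-z_i)^2,
$$

where $Z'$ ranges over the subsets of $Z$ that omit exactly $\lceil\varepsilon^{1/3}|Z|\rceil$ indices.

**Lemma 7** *Suppose that the run is regular up to $k$, that $1-\varepsilon<\ell_k/\ell_*\le1+2\varepsilon$, and that $T(r^k)\le\delta_0^2$. Let $(a,Z')$ attain this minimum. Then $r^k$ is regular at a scale $s\le2\lambda$ with $s^2\asymp K^{-1}\sum_{Z'}(r_i^k)^2$, and $T(r^{k+1})\le\delta_0^2$.*

***Proof*** Write $r=r^k$, $T=T(r)$, $v=ar-z$ and $\langle f\rangle=|Z|^{-1}\sum_{Z'}f_i$. Implied constants do not depend on $\varepsilon$ or $\delta_0$.

*Regularity.* By (9), $\langle z^2\rangle=1+O(\varepsilon^{1/6})$, so $a^2\langle r^2\rangle\in[1/2,2]$. Lemma 5 then gives $1/a=O(\varepsilon\lambda)$. By Lemma 4(b) and (9), indices outside $Z$ contribute $O(\varepsilon K)$ to $\sum_i2\varphi(r_i/s)$ whenever $s\le2/a$. For $\nu\in\{1/2,2\}$ we obtain

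$$\frac1K\sum_i2\varphi(ar_i/\nu)=\Big(\frac2{1+\nu^{-2}}\Big)^{1/2}+O(\delta_0+\varepsilon^{1/3}).$$

Thus the equation in (R1) has a solution $s=\nu/a$ with $\nu\in[1/2,2]$. On $Z$ we have $t=(z+v)/\nu$. A fixed fraction of these indices have $1\le|z_i|\le2$ and $|v_i|\le1/2$, which completes (R1). Lemma 6 gives (R2).

Apply (12) with $B=Z'$. By Lemma 2 and Cauchy–Schwarz, the first term in the bracket is at least $\{\sqrt2-O(\varepsilon^{1/6})\}K$. Using also Lemma 4(c), the second is at most $\{1+O(\varepsilon^{1/6})\}K$. Hence $\|d_m\|=O(s)$, proving (R3).

*Invariance.* Keep $(a,Z')$ fixed and use (5):

$$T(r^{k+1})\le T-2\nu\omega\kappa\{Q-o(1)\},\qquad Q=\langle v\{\psi(t)-\psi(z)\}\rangle .$$

Since $\omega\kappa\to0$ and $Q=O(1)$, we may assume $T\ge\delta_0^2/2$. It suffices to bound $Q$ below by a positive constant. Put

$$\Gamma=\langle(t-z)\{\psi(t)-\psi(z)\}\rangle,\qquad\Delta=\langle2\varphi(z)-2\varphi(t)\rangle .$$

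By (10), $Q\ge\Gamma/2+(\nu-1)\Delta$. Both $\sum_Z2\varphi(z_i)$ and $\sum_Z2\varphi(t_i)$ equal $K+O(\varepsilon K)$, so

$$\Delta=O(\varepsilon)-\frac1{|Z|}\sum_{Z\setminus Z'}\{2\varphi(z_i)-2\varphi(t_i)\}. \tag{13}$$

In particular $|\Delta|\le\varepsilon^{1/3}$. If $\Gamma\ge4\varepsilon^{1/3}$, then $Q\ge\varepsilon^{1/3}$ and we are done.

Suppose instead that $\Gamma<4\chi^4$, where $\chi=\varepsilon^{1/12}$. By (9), all but a fraction $O(\chi)$ of the indices have $1-|\psi(z_i)|\ge\chi$. For these, $|t_i-z_i|\ge\chi$ implies $|\psi(t_i)-\psi(z_i)|\ge c\chi^2$. Hence $|t_i-z_i|<\chi$ outside a fraction $O(\chi)$ of $Z'$. Since $\langle(t-z)^2\rangle$ and $\langle z^4\rangle$ are bounded, Hölder's inequality gives $\langle(t-z)z\rangle=O(\chi^{1/4})$.

Optimality of $a$ gives $\langle vz\rangle=-T$. As $v=\nu(t-z)+(\nu-1)z$, we conclude that

$$T/2\le1-\nu\le2T .$$

Where $|t_i-z_i|<\chi$, we thus have $|v_i|\le2\chi+2T|z_i|$. These indices contribute at most $T/2$ to $\langle v^2\rangle=T$. The others form a fraction $O(\chi)$, so one of them has $|v_i|\ge c\delta_0\chi^{-1/2}\ge\chi^{-1/3}$.

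By optimality of $Z'$, every omitted index also has $|v_i|\ge\chi^{-1/3}$. Such an index has either $|z_i|\ge\chi^{-1/3}/2$, which occurs on a fraction at most $\varepsilon$ of $Z$, or $\varphi(t_i)\le\varepsilon$. Thus $\sum_{Z\setminus Z'}\varphi(t_i)=O(\varepsilon|Z|)$.

On the other hand, (9) shows that at least half of the omitted indices have $1-|\psi(z_i)|\ge\varepsilon^{1/3}/3$, and hence $\varphi(z_i)\ge c\varepsilon^{1/3}$. Now (13) gives $\Delta\le-c\varepsilon^{2/3}$. Therefore $Q\ge(\nu-1)\Delta\ge c\delta_0^2\varepsilon^{2/3}$. □

### S5 Proofs of Theorem 1 and Corollary 1

***Proof of Theorem 1*** By Lemma 6, the run stays regular while $\ell_k\le(1-\varepsilon)\ell_*$. Each such step takes time between $\omega\varepsilon\lambda/2$ and $2\omega\lambda=o(\ell_*)$, so this level is eventually exceeded. At that moment $\bar s=(\varepsilon+o(1))\lambda$, and Lemma 5 gives $T(r^k)=o(1)$. Lemma 7 then keeps the run regular as long as $\ell_k\le(1+2\varepsilon)\ell_*$.

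Suppose that this second level is exceeded, first at index $k$. Let $j$ be in the window of $k$, and write $r=r^j$, $s=s_j$ and $t=r/s$. Since $\ell_j>\ell_*$, Lemmas 5 and 7 give $s=o(\lambda)$. With all sums taken over $Z_k$, it follows from (9) and (11) that

$$\sum2\varphi(t_i)=K+o(K),\qquad\sum2\varphi(z_i)=(1+2\varepsilon)K+o(K).$$

The map $\psi(t)\mapsto\varphi(t)$ is uniformly continuous, and $|Z_k|=O(K)$. Hence $\sum\{\psi(t_i)-\psi(z_i)\}^2\ge c_\varepsilon K$ for some $c_\varepsilon>0$.

For a constant $0<\varepsilon'<\varepsilon$, define

$$H(r)=\inf_{a>0}\Big[\sum\{a\Lambda(r_i/a)-\psi(z_i)r_i\}-(1+\varepsilon')Ka\Big].$$

Each summand equals $a\{D(r_i/a,z_i)+2\varphi(z_i)\}$, so $H\ge0$. Letting $a\to0$ gives $H(r^j)\le2\sum|r^j_i|=O(K\lambda)$.

The derivative of the bracket in $a$ is $\sum2\varphi(r_i/a)-(1+\varepsilon')K$. It is nondecreasing, negative at $s$ and positive for large $a$. So the infimum is attained at some $a>s$, where

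$$\sum|2\varphi(r_i/a)-2\varphi(t_i)|\le2\varepsilon'K .$$

The numbers $r_i/a$ and $t_i$ have the same sign, and $\varphi(t)\mapsto|\psi(t)|$ is uniformly continuous. We can therefore fix $\varepsilon'$ so small that $\sum|\psi(r_i/a)-\psi(t_i)|\le c_\varepsilon K/4$. Keeping $a$ fixed, and using (5) and $\Lambda''\le1$, we get

$$
\begin{aligned}
H(r^{j+1})-H(r^j)&\le-s\omega\kappa\Big[\sum\{\psi(r_i/a)-\psi(z_i)\}\{\psi(t_i)-\psi(z_i)\}-o(K)\Big]\\
&\le-s\omega\kappa\,c_\varepsilon K/3 .
\end{aligned}
$$

Over the window, $H$ thus falls by at least a constant times $\kappa K\alpha^{-1/2}\ell_*\asymp\alpha^{1/2}K\lambda$. This contradicts $0\le H=O(K\lambda)$.

Consequently every iteration is regular, and $\ell_k$ converges to a limit in $[(1-\varepsilon)\ell_*,(1+2\varepsilon)\ell_*]$. Since $\varepsilon$ is arbitrarily small, Lemmas 1 and 3 give statements 1 and 2.

We also have $s_k\to0$, so the local fits tend to zero by (R3). Passing to the limit in their defining inequality shows that zero is a local fit at $\beta^\infty$ for every machine. By Lemma 7, at least $|Z|-\lceil\varepsilon^{1/3}|Z|\rceil$ limiting residuals vanish. By Lemma 4(b) with $s=\varepsilon\lambda$, and (9), at most $|Z|+O(\varepsilon K)$ do. Their number is therefore $(\sqrt\pi+o(1))K=(\sqrt2+o(1))Rn/\sqrt M$. □

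***Proof of Corollary 1*** The claim about $X^{\mathrm T}X/n$ is the standard Gaussian singular value bound. Symmetrization and contraction give

$$\sup_{\|\beta\|\le2}|F(\beta)-EF(\beta)|/n=O_P(\alpha^{-1/2}).$$

By (4), $EF(\beta)/n\ge\sqrt{2/\pi}\,(1-R^2+\|\beta-\beta^\circ\|^2)^{1/2}$, with equality when the intercept is zero. Convexity now gives $\|\hat\beta-\beta^\circ\|\to0$ and $F(\hat\beta)/n\to\sqrt{2(1-R^2)/\pi}$. By Theorem 1, $\sup_k\|\beta^k\|\to0$. Since $EF/n$ is 1-Lipschitz, $F(\beta^k)/n\to\sqrt{2/\pi}$ uniformly in $k$. Both limits follow. □
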